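# Exact Limits of Rate-Constrained Sign Quantization for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate-constrained quantization charges a federated learning (FL) client for the entropy of its quantized gradient. This paper determines the least possible entropy, to within $o(1)$ bits for the whole gradient, over all vector quantizers with two levels per coordinate. If a fraction $p$ of all sign vectors meets the fidelity constraint, the minimum is $\log_2(1/p)+\log_2 e+o(1)$ bits, and the best codebook of size $M$ fails with probability $e^{-Mp}+o(1)$. No density or Gaussian approximation is needed. It suffices that the rate is nondegenerate and that a growing number of entries are much larger than the bulk. The proof rests on a new converse showing that no binary codebook beats independent random codewords in this setting. The same converse closes the constant-order gap for the binary erasure channel, giving its maximal code size to within $o(1)$ bits and its optimal error probability above the critical rate to within a factor $1+o(1)$.

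**Index Terms:** Federated learning, vector quantization, source coding, finite blocklength, binary erasure channel.

## 1. Introduction

In federated learning (FL), clients train a common model by repeatedly sending local gradients to a parameter server (PS) [1]. These uploads often dominate the cost of training, so gradients are quantized and then entropy coded. Mohajer Hamidi and Bereyhi [2] argued that the quantizer should be designed for the rate after coding. They developed a scalar design under a Gaussian model of the gradient and proposed going beyond scalar quantization.

This raises the question of how small the coded rate can be when the whole gradient is quantized jointly. We answer it for sign quantizers, a standard class in distributed learning [3, 4]. A counting argument and a random codebook give bounds that differ by a constant. The difficulty is to decide whether a carefully structured codebook can avoid the overlaps that a random one suffers.

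### 1.1. Related Work

The cost of compressing a gradient to a given Euclidean accuracy is determined to within an additive constant in [5]. The finite-blocklength redundancy of lossy source coding is studied in [6, 7], and its logarithmic terms are identified in wide generality in the recent works [8, 9]. For the binary erasure channel (BEC), the error exponent above the critical rate goes back to Elias [10], and the logarithm of the maximal code size is known up to $O(1)$ [11]. Bounds on the constant term for regular memoryless channels are given in [12]. To our knowledge, the constant has remained undetermined both for sign quantization and for the BEC.

The underlying geometric problem is the partial covering problem of Erdős, Few and Rogers [13]. The closest result is that of Hoehner and Kur [14]. They prove that random coverings of the sphere are asymptotically optimal among antipodal coverings by $e^{o(\sqrt d)}$ caps, using Šidák's Gaussian inequality. Unlike [14], we treat a discrete space, exponentially many codewords, and codebooks without symmetry.

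Our interpolation step is a discrete version of Slepian's argument [15]. The idea that invariance can exclude negative correlations and force Poisson behavior was suggested by Talagrand's positivity principle [16] and by work on competing particle systems [17]. No result of [15–17] is used.

### 1.2. Contributions

The contributions are as follows. (*i*) We determine the optimal entropy and the optimal failure probability of sign quantization up to $o(1)$. This covers independent symmetric entries with any law of finite variance and unbounded support, whether continuous, integer-valued or sparse. (*ii*) We prove that random coding is optimal for the BEC through the constant term. (*iii*) For entries of equal magnitude, which give ordinary Hamming distortion, we prove that a codebook can beat random coding only if some distortion ball contains exponentially many codewords. We do not exclude that possibility. (*iv*) We point out that the analogous converse is false over a ternary alphabet.

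**Notation.** We write $[d]=\{1,\dots,d\}$, and $\boldsymbol c[j]$ is the $j$-th entry of $\boldsymbol c$. Entropy $\mathsf H$ and binary entropy $h$ are in nats, and $y_+=\max\{y,0\}$.

## 2. Preliminaries

A client holds a gradient $\boldsymbol g\in\mathbb R^d$ with sign vector $\boldsymbol x\in\{\pm1\}^d$, where zero entries receive random signs. It describes a vector $\boldsymbol c\in\{\pm1\}^d$, and the PS uses $s\boldsymbol c$ in place of $\boldsymbol g$ for a given scale $s>0$. The squared error is
$$
\|\boldsymbol g-s\boldsymbol c\|^2=\|\boldsymbol g-s\boldsymbol x\|^2+4s\sum_{j:\,\boldsymbol c[j]\ne \boldsymbol x[j]}|\boldsymbol g[j]| .
$$
A bound on this error, such as the contraction condition used in convergence analyses [4], is therefore a bound on a weighted number of sign errors.

**Fidelity constraint.** Fix weights $\infty\ge a_1\ge\dots\ge a_d\ge0$ and a budget $\Delta\in[0,\infty)$. Let $\sigma(j)$ be the position of the $j$-th largest entry of $\boldsymbol g$ in magnitude, with ties broken at random. The *error pattern* of $\boldsymbol c$ is the vector $\boldsymbol z\in\{0,1\}^d$ with $\boldsymbol z[j]=1$ exactly when $\boldsymbol c[\sigma(j)]\ne\boldsymbol x[\sigma(j)]$. We call $\boldsymbol c$ *admissible* if its error pattern lies in
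$$
\mathcal Z=\Big\{\boldsymbol z:\ \sum_{j:\,\boldsymbol z[j]=1}a_j\le\Delta\Big\},\qquad\text{and we put}\quad p=2^{-d}|\mathcal Z| .
$$
For squared error, the $a_j$ are the sorted magnitudes. Setting $a_j=\infty$ *protects* an entry, and setting $a_j=0$ ignores it. Weights in $\{0,\infty\}$ give binary erasure quantization [18].

**Gradient model.** The weights are known to both sides, while $\sigma$ and $\boldsymbol x$ are independent and uniform. This is the law of a gradient with independent, identically distributed symmetric entries, conditioned on its sorted magnitudes. It is also the law of any fixed gradient after a shared random signed permutation. Every fixed $\boldsymbol c$ is admissible with probability $p$.

**Operational limits.** Let $\mathsf R^\star$ be the minimum output entropy of a quantizer whose output is always admissible. Let $\epsilon^\star(M)$ be the minimum, over lists of $M$ codewords, of the probability that none is admissible. Counting gives
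$$
\mathsf R^\star\ge\ln(1/p),\qquad \epsilon^\star(M)\ge(1-Mp)_+ . \tag{1}
$$

## 3. Rate-Constrained Sign Quantization

The scheme that turns out to be optimal is the classical first-match code; see [19], and [20] for a greedy counterpart.

### 3.1. Gradient Quantization

The client and the PS generate independent uniform sign vectors $\boldsymbol c_1,\boldsymbol c_2,\dots$ from a shared seed. The client finds the first admissible one. For every gradient, its index is geometric with parameter $p$.

### 3.2. Gradient Transmission

The client entropy codes the index, whose entropy is $h(p)/p\le\ln(1/p)+1$. If the list is cut after $M$ codewords, the search fails with probability $(1-p)^M$. Fixing a suitable seed gives deterministic quantizers, so
$$
\mathsf R^\star\le\ln(1/p)+1,\qquad \epsilon^\star(M)\le e^{-Mp}. \tag{2}
$$
The search takes exponential time, so the scheme serves as a benchmark for practical designs.

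## 4. Optimality Analysis

We now show that (2) is tight. Consider a sequence of problems with $d\to\infty$, and assume the following for some fixed $\rho>0$.

- **(A-I)** The rate is nondegenerate: $\rho\le d^{-1}\log_2(1/p)\le1-\rho$ for large $d$.
- **(A-II)** There are outliers: for every fixed $m$, we have $a_m/a_{\lceil\rho d/2\rceil}\to\infty$. The ratio is read as $\infty$ when $a_m=\infty$.

**Theorem 1.** *Under (A-I) and (A-II),*
$$
\sup_{M\ge1}\big|\epsilon^\star(M)-e^{-Mp}\big|\to0
\qquad\text{and}\qquad
\mathsf R^\star=\ln(1/p)+1+o(1).
$$

*Proof.* See Section 7. ∎

The converse holds for each value of a shared seed, so shared randomness does not lower either limit.

Suppose that the entries are independent with a common symmetric law of finite variance and unbounded support. Let $\Delta=D\|\boldsymbol g\|_1$ with $D\in(0,1/2)$. Hoeffding's inequality gives
$$
p\le\exp\big(-2(1/2-D)^2\|\boldsymbol g\|_1^2/\|\boldsymbol g\|_2^2\big).
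$$
Every pattern supported on the $\lfloor Dd\rfloor$ smallest entries lies in $\mathcal Z$, so (A-I) holds almost surely. So does (A-II), because $a_m\to\infty$ while $a_{\lceil\rho d/2\rceil}$ stays bounded. This includes the normalized Gaussian model of [2]. For arbitrary weights, (A-II) holds once a growing number of entries are protected, however slowly that number grows.

The erasure case has a consequence for channel coding. Consider $n$ uses of the BEC with erasure probability $\tau\in(0,1)$. Let $P_{\rm e}^\star(n,M)$ be the least average error probability with $M$ messages, and let $M^\star(n,\varepsilon)$ be the largest $M$ with $P_{\rm e}^\star(n,M)\le\varepsilon$. Let $K$, $V$ and $U$ be independent, with $K\sim\mathrm{Bin}(n,1-\tau)$, $V$ standard exponential and $U$ uniform on $(0,1)$. Define
$$
Y_n=K+\log_2(V/U).
$$

**Theorem 2.** *If $n^{-1}\log_2M\to R$ with $\frac{1-\tau}{1+\tau}<R\le1-\tau$, then*
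$$
P_{\rm e}^\star(n,M)=(1+o(1))\,\mathbb P\{Y_n\le\log_2M\}.
$$
*For fixed $\varepsilon\in(0,1)$, if $y_n$ is the $\varepsilon$-quantile of $Y_n$, then*
$$
\log_2M^\star(n,\varepsilon)=y_n+o(1).
$$

*Proof.* See Section 8. ∎

The range of $R$ runs from the critical rate to capacity.

Assumption (A-II) fails when all magnitudes are equal and no entry is protected. In that case we obtain the converse under a condition on the codebook.

**Theorem 3.** *Let all weights equal $1$, and let $\Delta=r$ be an integer with $r/d\to D\in(0,1/2)$. Consider codebooks with at most $e^{o(d)}$ codewords in every Hamming ball of radius $r$. If such a codebook has size $M$, it fails with probability at least $e^{-Mp}-o(1)$.*

*Proof.* See Section 9. ∎

## 5. Numerical Results

We evaluate the limits above; no simulation is involved.

For the entropy, (1) and (2) leave a gap of $\log_2e\approx1.443$ bits, and Theorem 1 places the optimum at its upper end. For the BEC, the converse of [11] amounts to replacing $V$ by $1$ in $Y_n$. This raises the mean of $Y_n-K$ from its true value $(1-\gamma)\log_2e\approx0.610$ to $1.443$ bits, where $\gamma$ is Euler's constant.

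Next consider erasure quantization over $\mathbb F_q$, with $k=\lfloor d/2\rfloor$ protected entries and $M=q^k$, so that $Mp=1$. A uniform $k\times k$ matrix has corank $r$ with limiting probability
$$
q^{-r^2}\prod_{i>r}(1-q^{-i})\Big/\prod_{i=1}^r(1-q^{-i}),
$$
as recalled in [21]. Its image then contains a fraction $q^{-r}$ of all targets. This gives the following limiting failure probabilities.

| Bound or codebook | Failure probability |
|---|---|
| Counting bound (1) | 0 |
| Best binary codebook (Theorem 1) | 0.368 |
| Random binary linear code | 0.390 |
| Random ternary linear code | 0.298 |

Independent random codewords give $e^{-1}\approx0.368$ over every alphabet. The last row shows that they are not optimal over $\mathbb F_3$, so Theorem 1 is not a general property of product spaces.

## 6. Conclusion

This paper determined the least entropy-coded rate of sign quantization to within $o(1)$ bits for gradients with outliers, and the constant term for the BEC. In both problems independent random codewords are asymptotically optimal. It remains open whether the codebook condition in Theorem 3 can be removed, and what the optimum is over larger alphabets.

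## 7. Proof of Theorem 1

We use two lemmas, whose proofs follow below. The first is the converse for a model problem on $2m$ positions, half of which are protected at random.

**Lemma 1.** *Fix $\delta\in(0,1/2)$ and $\varepsilon\in(0,1/e)$. There is $m_0(\delta,\varepsilon)$ such that the following holds for $m\ge m_0$. Let $\boldsymbol c_1,\dots,\boldsymbol c_M\in\{\pm1\}^{2m}$ and $W_1,\dots,W_M\subseteq[\delta m,(1-\delta)m]$ be arbitrary. Let $\boldsymbol x$ be uniform on $\{\pm1\}^{2m}$, and let $(j_1,\dots,j_m)$ be an independent uniform sequence of distinct positions. Put*
$$
E_i=\{j:\boldsymbol c_i[j]\ne\boldsymbol x[j]\},\qquad
S_t=\{i:\ |E_i|\in W_i,\ \ j_1,\dots,j_t\notin E_i\}.
$$
*Then $\mathbb P\{S_m=\emptyset\}\ge\exp(-\mathbb E|S_m|)-\varepsilon$.*

The second finds this model inside the given fidelity constraint.

**Lemma 2.** *Assume (A-I) and (A-II). There is $\delta=\delta(\rho)\in(0,1/2)$ such that, for every fixed $m$ and large $d$, there are an $m$-element set $J\subseteq[d]\setminus[m]$ and a set $\mathcal Z^\circ\subseteq\mathcal Z$ with these properties:*

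1. *$\mathcal Z^\circ$ is invariant under permutations of $J$.*
2. *Every pattern in $\mathcal Z^\circ$ vanishes on $[m]$ and has between $\delta m$ and $(1-\delta)m$ ones in $J$.*
3. *$|\mathcal Z\setminus\mathcal Z^\circ|\le(2^{3-\delta m}+o(1))|\mathcal Z|$.*

**Failure probability.** Fix $\varepsilon\in(0,1/e)$ and a codebook, and put $\lambda=Mp$. If $\lambda>\ln(1/\varepsilon)$, then $e^{-\lambda}-\varepsilon<0$ and there is nothing to prove. Otherwise fix $m\ge m_0(\delta,\varepsilon)$ with $2^{3-\delta m}\ln(1/\varepsilon)\le\varepsilon$.

Condition on $\sigma(j)$ and $\boldsymbol x[\sigma(j)]$ for all $j\notin[m]\cup J$. On the remaining $2m$ positions, $\boldsymbol x$ is uniform, and $\sigma(1),\dots,\sigma(m)$ is an independent uniform sequence of distinct positions. By properties 1 and 2, the pattern of codeword $i$ lies in $\mathcal Z^\circ$ exactly when $i\in S_m$, for a possibly empty set $W_i$ determined by the conditioning.

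Let $\lambda^\circ=M2^{-d}|\mathcal Z^\circ|$. By Lemma 1 and Jensen's inequality, with probability at least $e^{-\lambda^\circ}-\varepsilon$ no codeword has its pattern in $\mathcal Z^\circ$. A union bound over $\mathcal Z\setminus\mathcal Z^\circ$ gives, uniformly in $M$,
$$
\epsilon^\star(M)\ge e^{-\lambda^\circ}-\varepsilon-(\lambda-\lambda^\circ)\ge e^{-\lambda}-2\varepsilon-o(1).
$$
With (2), this proves the first claim.

**Entropy.** Choose $\varepsilon_d\in(0,1)$ tending to zero such that $\epsilon^\star(M)\ge e^{-Mp}-\varepsilon_d$ for all $M$. Let $P_1\ge P_2\ge\cdots$ be the output probabilities of an always admissible quantizer. Then $P_i\le p$ and $\sum_{i>M}P_i\ge\epsilon^\star(M)$.

Define the probability density $f(t)=P_{\lceil t/p\rceil}/p$ on $(0,\infty)$. The output entropy equals $\ln(1/p)+\int f\ln(1/f)$. Put $b=\ln(1/\varepsilon_d)$ and $\varphi(t)=e^{-t}\mathbf 1\{t\le b\}$. The tail integral of $f$ is linear between multiples of $p$, and $e^{-t}$ is convex. Hence
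$$
\int_t^\infty f\ \ge\ (e^{-t}-\varepsilon_d)_+=\int_t^\infty\varphi\qquad(t\ge0).
$$
Since $\ln(1/f)$ is nonnegative and nondecreasing, integration over its level sets gives $\int f\ln(1/f)\ge\int\varphi\ln(1/f)$. Using $\varphi\ln(\varphi/f)\ge\varphi-f$, we conclude that
$$
\int f\ln\frac1f\ \ge\ \int_0^b te^{-t}\,dt+\int_0^b(\varphi-f)\ \ge\ 1-\varepsilon_d(2+b)=1-o(1).
$$
With (2), this proves the second claim. ∎

### 7.1. Proof of Lemma 1

The main step is that the error sets of surviving codewords are almost positively correlated, to all orders at once.

**Lemma 3.** *In the setting of Lemma 1, let $\eta\in(0,1)$, $B\ge1$ and*
$$
\ell=\Big\lceil\frac2\eta\Big(\frac{2B}\eta+\ln\frac2\eta\Big)\Big\rceil .
$$
*Suppose that $\ell\le t\le m$, $m\ge2\ell/\eta$ and $\mathbb E|S_t|\le B$. Put $N=2m-t$. With probability at least $1-\eta$, every nonempty $A\subseteq S_t$ satisfies*
$$
\frac{|\bigcap_{i\in A}E_i|}{N}\ \ge\ \prod_{i\in A}\frac{|E_i|}{N}-\eta. \tag{3}
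$$

We also need an elementary comparison. Suppose that finitely many events $G_i$ satisfy $\mathbb P(\bigcap_{i\in A}G_i)\ge\prod_{i\in A}\mathbb P(G_i)-\eta$ for every $A$. If $u_i,v_i\ge0$ and $u_i+v_i\le1$, then
$$
\mathbb E\prod_i(u_i+v_i\mathbf 1_{G_i})\ \ge\ \prod_i\big(u_i+v_i\mathbb P(G_i)\big)-\eta. \tag{4}
$$
Indeed, when both products are expanded over subsets $A$, the coefficients are nonnegative and sum to at most one.

Put $\lambda=\mathbb E|S_m|$ and $\Lambda=\ln(1/\varepsilon)$. We may assume $\lambda\le\Lambda$. Choose $T\ge1$ with $\Lambda(1-\delta/2)^T\le\varepsilon/2$, and set $\eta=\varepsilon/(4T)$ and $B=\Lambda\delta^{-T}$. With $\ell$ as in Lemma 3, take $m_0=T+\lceil2\ell/\eta\rceil$.

Let $\mathcal F_t$ be generated by $\boldsymbol x,j_1,\dots,j_t$. For $m-T\le t\le m$ and $i\in S_t$, define
$$
p_i(t)=\mathbb P\{i\in S_m\mid\mathcal F_t\}=\prod_{r=t}^{m-1}\Big(1-\frac{|E_i|}{2m-r}\Big),
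\qquad
F_t=\prod_{i\in S_t}\big(1-p_i(t)\big).
$$
Each factor in $p_i(t)$ lies in $[\delta,1-\delta/2]$. Since $\mathbb E\sum_{i\in S_t}p_i(t)=\lambda$, we have $\mathbb E|S_t|\le B$. Also, $F_m=\mathbf 1\{S_m=\emptyset\}$.

For $t<m$,
$$
F_{t+1}=\prod_{i\in S_t}\Big(1-p_i(t+1)+p_i(t+1)\mathbf 1\{j_{t+1}\in E_i\}\Big),
$$
where $p_i(t+1)$ is given by the same product formula. The conditional mean of the $i$-th factor is $1-p_i(t)$.

Given $\mathcal F_t$, the position $j_{t+1}$ is uniform on the $2m-t$ unused positions, which contain $E_i$ for every $i\in S_t$. On the event in Lemma 3, inequality (4) therefore gives $\mathbb E[F_{t+1}\mid\mathcal F_t]\ge F_t-\eta$. The complementary event has probability at most $\eta$, so
$$
\mathbb EF_{t+1}\ge\mathbb EF_t-2\eta .
$$

Finally, $\prod_i(1-p_i)\ge e^{-\sum_ip_i}-\sum_ip_i^2$ for any $p_i\in[0,1]$. Jensen's inequality then yields
$$
\mathbb EF_{m-T}\ge e^{-\lambda}-\lambda(1-\delta/2)^T\ge e^{-\lambda}-\varepsilon/2 .
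$$
The $T$ steps lose at most $2T\eta=\varepsilon/2$ more, which proves Lemma 1. ∎

### 7.2. Proof of Lemma 3

The set $S_t$ consists of codewords that agree with $\boldsymbol x$ at the sampled positions. We describe the same set through disagreement with another uniform vector.

Let $I=\{j_{t-\ell+1},\dots,j_t\}$, and obtain $\boldsymbol x'$ from $\boldsymbol x$ by flipping the signs in $I$. Then $\boldsymbol x'$ is uniform and independent of $(j_1,\dots,j_t)$. Let $\mathcal G$ be generated by $\boldsymbol x',j_1,\dots,j_{t-\ell}$. Given $\mathcal G$, the set $I$ is a uniform $\ell$-subset of the $N+\ell$ remaining positions.

Put $E_i'=\{j:\boldsymbol c_i[j]\ne\boldsymbol x'[j]\}$. Because the alphabet is binary, $E_i'=E_i\,\triangle\,I$. Call $i$ a *candidate* if $E_i'$ avoids $j_1,\dots,j_{t-\ell}$ and $|E_i'|-\ell\in W_i$. The candidates are determined by $\mathcal G$, and
$$
i\in S_t\iff i\text{ is a candidate and }I\subseteq E_i' .
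$$

For a nonempty set $A$ of candidates, put $n_A=|\bigcap_{i\in A}E_i'|-\ell$. If $n_A<0$, then $A\not\subseteq S_t$. Otherwise $0\le n_A\le N$ and
$$
q_A:=\mathbb P\{A\subseteq S_t\mid\mathcal G\}=\prod_{r=1}^{\ell}\frac{n_A+r}{N+r},
\qquad
\Big(\frac{n_A}N\Big)^{\ell}\le q_A\le\Big(\frac{n_A+\ell}N\Big)^{\ell}. \tag{5}
$$
Write $n_i$ and $q_i$ for singletons. Call $A$ *bad* if
$$
0\le \frac{n_A}N<\prod_{i\in A}\frac{n_i}N-\eta .
$$
This property is determined by $\mathcal G$. On the event $A\subseteq S_t$, we have $n_A=|\bigcap_{i\in A}E_i|$ and $n_i=|E_i|$, so $A$ is bad exactly when it violates (3).

Since $\ell/N\le\eta/2$, every bad set satisfies $(n_A+\ell)/N\le(1-\eta/2)\prod_{i\in A}(n_i/N)$. By (5), this gives $q_A\le e^{-\eta\ell/2}\prod_{i\in A}q_i$. Summing over bad sets of all sizes,
$$
\mathbb P\{S_t\text{ contains a bad set}\mid\mathcal G\}\ \le\ e^{-\eta\ell/2}\exp\Big(\sum_iq_i\Big).
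$$
We have $\mathbb E\sum_iq_i=\mathbb E|S_t|\le B$. By Markov's inequality, $\sum_iq_i\le2B/\eta$ except with probability $\eta/2$. In that case the right-hand side is at most $\eta/2$, by the choice of $\ell$. ∎

### 7.3. Proof of Lemma 2

Let $\pi_j$ be the fraction of patterns in $\mathcal Z$ with a one at index $j$.

**The largest entries are almost protected.** We claim that $\pi_j\to0$ for $j\in[m]$. If $a_j>\Delta$, then $\pi_j=0$. Otherwise $\bar a=a_{\lceil\rho d/2\rceil}$ is finite for large $d$. Let $\mathcal Z_y$ be defined like $\mathcal Z$, with budget $y$.

The edge-isoperimetric inequality [22] states that at least $|\mathcal A|\log_2(2^d/|\mathcal A|)$ edges of the cube leave any nonempty set $\mathcal A$. By (A-I), at least $\rho d|\mathcal Z_y|$ edges leave $\mathcal Z_y$ for $0\le y\le\Delta$. At most $\rho d/2$ directions have weight above $\bar a$. Hence at least $\rho d|\mathcal Z_y|/2$ of these edges end in $\mathcal Z_{y+\bar a}\setminus\mathcal Z_y$. Each vertex meets $d$ edges, so
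$$
|\mathcal Z_{y+\bar a}|\ge(1+\rho/2)|\mathcal Z_y| .
$$
In particular $\bar a>0$. Iterating and using (A-II),
$$
\pi_j\le|\mathcal Z_{\Delta-a_j}|/|\mathcal Z|\le(1+\rho/2)^{-\lfloor a_j/\bar a\rfloor}\to0 .
$$

**Choice of $J$.** For $j<j'$, moving a one from $j$ to an empty index $j'$ preserves membership in $\mathcal Z$. Hence $\pi_j\le\pi_{j'}$, and the transposition of $j$ and $j'$ moves exactly $(\pi_{j'}-\pi_j)|\mathcal Z|$ patterns out of $\mathcal Z$.

Fix $\alpha\in(0,1/4)$ with $h(2\alpha)<\rho\ln2$, and call the last $\lfloor\alpha d\rfloor$ indices *light*. By pigeonhole, there is a block $J$ of $m$ consecutive light indices on which $\pi_j$ varies by $o(1)$.

Consider an orbit under permutations of $J$ that meets $\mathcal Z$ but is not contained in it. It contains a pattern of $\mathcal Z$ that some transposition moves out. Each orbit has at most $2^m$ elements, so these orbits contain at most $2^mm^2\,o(|\mathcal Z|)=o(|\mathcal Z|)$ patterns.

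**The number of ones in $J$.** Let $\nu(w)$ be the fraction of patterns in $\mathcal Z$ with $w$ ones in $J$. By (A-I), $|\mathcal Z|\ge2^{\rho d}$, whereas at most $e^{dh(2\alpha)}$ patterns have at most $2\alpha d$ ones. Thus all but $o(|\mathcal Z|)$ patterns in $\mathcal Z$ have at least $\alpha d$ ones outside the light indices.

Moving one of these ones to an empty index of $J$ preserves membership in $\mathcal Z$. Counting such moves from both ends gives
$$
(\nu(w)-o(1))\,\alpha d\,(m-w)\le\nu(w+1)\,(w+1)\,d .
$$
Therefore $\nu(w)\le\nu(w+1)/2+o(1)$ when $w+1\le\alpha m/4$. Counting deletions of a one from $J$ gives $(w+1)\nu(w+1)\le(m-w)\nu(w)$. Therefore $\nu(w+1)\le\nu(w)/2$ when $w\ge2m/3$.

Take $\delta=\alpha/8$. Summing geometric series shows that each of the ranges $w<\delta m$ and $w>(1-\delta)m$ has mass at most $2^{2-\delta m}+o(1)$.

Let $\mathcal Z^\circ$ consist of the patterns that satisfy property 2 and whose whole orbit lies in $\mathcal Z$. Property 1 is immediate, and the three estimates above give property 3. ∎

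## 8. Proof of Theorem 2

Put $\lambda_k=M2^{-k}$ and
$$
\psi(\lambda)=\frac{1-e^{-\lambda}}\lambda=\mathbb E e^{-\lambda U}=\mathbb P\{V/U>\lambda\}.
$$
Given the unerased positions, the optimal decoder succeeds with probability equal to the number of distinct restrictions of the codewords, divided by $M$.

Given that $k$ positions are unerased, the success probability is thus $(1-\epsilon_k)/\lambda_k$. Here $\epsilon_k$ is the failure probability of the same codebook as a quantizer with $k$ protected and $n-k$ ignored entries. Write $\epsilon_k^\star(M)$ for its minimum. A random codebook has $\mathbb E\epsilon_k\le e^{-\lambda_k}$ for every $k$. Consequently,
$$
0\le\mathbb P\{Y_n\le\log_2M\}-P_{\rm e}^\star(n,M)\le\sum_k\mathbb P\{K=k\}\,r_k,
\qquad
r_k=\frac{e^{-\lambda_k}-\epsilon_k^\star(M)}{\lambda_k}.
$$

Let $k_0=\lfloor\log_2M\rfloor$. By (1), $r_k\le\min\{\lambda_k,1/\lambda_k\}$, so $r_{k_0+j}\le2^{1-|j|}$. Since $k_0/n\to R\in(0,1)$, Theorem 1 gives $r_{k_0+j}\to0$ for every fixed $j$.

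Log-concavity of the binomial law gives $\mathbb P\{K=k_0+j\}\le\omega_n^j\,\mathbb P\{K=k_0\}$ for all integers $j$, where
$$
\omega_n=\frac{\mathbb P\{K=k_0+1\}}{\mathbb P\{K=k_0\}}\ \longrightarrow\ \frac{(1-R)(1-\tau)}{R\tau}\in[1,2).
$$
Dominated convergence now yields
$$
P_{\rm e}^\star(n,M)=\mathbb P\{Y_n\le\log_2M\}-o\big(\mathbb P\{K=k_0\}\big). \tag{6}
$$
The main term is at least $(1-\psi(1))\mathbb P\{K=k_0\}$, which proves the first claim.

For the second claim, $y_n=n(1-\tau)+O(\sqrt n)$, and random coding achieves $M=\lfloor2^{y_n}\rfloor$. Fix $\zeta>0$. The variable $\log_2(V/U)$ has a continuous positive density, and $\mathbb P\{K=\lfloor y_n\rfloor\}=\Theta(n^{-1/2})$. Hence
$$
\mathbb P\{Y_n\le y_n+\zeta\}\ge\varepsilon+c\,n^{-1/2}
$$
for some $c>0$ independent of $n$. For $M=\lceil2^{y_n+\zeta}\rceil$, the remainder in (6) is $o(n^{-1/2})$, so $P_{\rm e}^\star(n,M)>\varepsilon$ for large $n$.

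Deleting a message with the largest error probability shows that $P_{\rm e}^\star(n,M)$ is nondecreasing in $M$. Thus $\log_2M^\star(n,\varepsilon)\le y_n+\zeta$ for large $n$, and $\zeta$ is arbitrary. ∎

## 9. Proof of Theorem 3

As before, we may assume that $\lambda=Mp$ is bounded. Write $\operatorname{dist}$ for Hamming distance. The next lemma replaces Lemma 3.

**Lemma 4.** *Fix $T\ge1$ and $\eta>0$. With probability tending to one, every set $A$ of codewords within distance $r+T$ of $\boldsymbol x$ satisfies*
$$
\frac1d\big|\{j:\boldsymbol c_i[j]=\boldsymbol x[j]\text{ for all }i\in A\}\big|\ \ge\ \prod_{i\in A}\Big(1-\frac{\operatorname{dist}(\boldsymbol x,\boldsymbol c_i)}d\Big)-\eta .
$$

Let $\boldsymbol x_0$ be uniform, and obtain $\boldsymbol x_{t+1}$ from $\boldsymbol x_t$ by flipping an independent uniform position. Each $\boldsymbol x_t$ is uniform. Let $p_t(y)$ be the probability that the distance to a fixed codeword is at most $r$ at time $T$, given that it equals $y$ at time $t$. Set $p_t(-1)=1$ and $p_t(d+1)=0$. Two copies of the distance chain with the same parity cannot cross without meeting, so $p_t(y-1)\ge p_t(y+1)$.

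Put $y_i=\operatorname{dist}(\boldsymbol x_t,\boldsymbol c_i)$ and $F_t=\prod_i(1-p_t(y_i))$. Let $G_i$ be the event that the next flipped position is one where $\boldsymbol c_i$ agrees with $\boldsymbol x_t$. The $i$-th factor of $F_{t+1}$ is
$$
1-p_{t+1}(y_i-1)+\big(p_{t+1}(y_i-1)-p_{t+1}(y_i+1)\big)\mathbf 1_{G_i}.
$$
It has conditional mean $1-p_t(y_i)$, and it equals one when $y_i>r+T$. Lemma 4 and (4) give $\mathbb EF_{t+1}\ge\mathbb EF_t-o(1)$.

The variable $F_T$ is the indicator of failure at $\boldsymbol x_T$. Bounding $F_0$ as in Section 7.1, we get
$$
\mathbb P\{\text{failure}\}\ \ge\ e^{-\lambda}-\mathbb E\sum_ip_0\big(\operatorname{dist}(\boldsymbol x_0,\boldsymbol c_i)\big)^2-o(1).
$$
By reversibility, the expectation on the right equals $\lambda\,\mathbb P\{\boldsymbol x_{2T}\in\mathcal B\mid\boldsymbol x_0\in\mathcal B\}$, where $\mathcal B$ is a ball of radius $r$.

Given $\boldsymbol x_0\in\mathcal B$, the difference between $r$ and the distance to the center converges to a geometric law with ratio $D/(1-D)$. The next $2T$ increments of the distance converge to independent signs with mean $1-2D>0$. The conditional probability therefore tends to zero when first $d\to\infty$ and then $T\to\infty$. ∎

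### 9.1. Proof of Lemma 4

The *type* of a $k$-tuple of codewords at $\boldsymbol x$ is the empirical law, over the $d$ positions, of its vector of error indicators $\boldsymbol z\in\{0,1\}^k$. Let $\mu_d(P)$ be the expected number of tuples of type $P$. Call a law $P$ *persistent* if all its one-dimensional marginals have mean $D$ and, along a subsequence, there are types $P_d\to P$ with $\mu_d(P_d)\ge e^{-o(d)}$.

The expected number of codewords within distance $r+T$ of $\boldsymbol x$ is bounded. The expected number within distance $r-\sqrt d$ tends to zero. For each $k$ there are only polynomially many types. If the lemma fails, compactness therefore gives a fixed $k$ and a persistent law with
$$
P(\boldsymbol 0)\le(1-D)^k-\eta. \tag{7}
$$

**An entropy inequality.** By the type-covering lemma [23], a Hamming sphere of relative radius $D'+o(1)$, with $D'<1/2$, can be covered by
$$
\exp\big(d\,(h(D')-h(D))_++o(d)\big) \tag{8}
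$$
balls of radius $r$. By hypothesis, (8) also bounds the number of codewords on that sphere. In particular, marginals of persistent laws are persistent, since each subtuple has at most $e^{o(d)}$ extensions of the given type.

Write $\bar{\boldsymbol z}$ for the complement of $\boldsymbol z$. The sums $P_d(\boldsymbol z)+P_d(\bar{\boldsymbol z})$ depend only on the tuple and not on $\boldsymbol x$. For a tuple with these sums, the number of $\boldsymbol x$ producing $P_d$ is
$$
\prod_{\{\boldsymbol z,\bar{\boldsymbol z}\}}\binom{d\,(P_d(\boldsymbol z)+P_d(\bar{\boldsymbol z}))}{d\,P_d(\boldsymbol z)} .
$$

Let $P$ be persistent. Let $P'$ have the same pair sums as $P$, and marginal means $D_j'<1/2$. Choose types $P_d'\to P'$ with the same pair sums as $P_d$. Stirling's formula gives
$$
\mu_d(P_d')=\mu_d(P_d)\exp\big(d\,(\mathsf H(P')-\mathsf H(P))+o(d)\big).
$$
We can also bound $\mu_d(P'_d)$ by counting the $i$-th codeword in expectation and the others by (8). Since $Mp$ is bounded, for every $i\in[k]$ we obtain
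$$
\mathsf H(P')-\mathsf H(P)\ \le\ h(D_i')-h(D)+\sum_{j\ne i}\big(h(D_j')-h(D)\big)_+ . \tag{9}
$$

**Independence.** We claim that a persistent law with no two coordinates almost surely equal is the product law
$$
P_0(\boldsymbol z)=D^{|\boldsymbol z|}(1-D)^{k-|\boldsymbol z|}.
$$
Take a counterexample with $k$ minimal. Then $k\ge2$ and all proper marginals are product laws, so
$$
P(\boldsymbol z)=P_0(\boldsymbol z)+\kappa(-1)^{|\boldsymbol z|}\qquad\text{with }\kappa\ne0 .
$$

We first show that $P$ has full support. Suppose that $P(\boldsymbol z)=P(\bar{\boldsymbol z})=0$. Then $P_0(\boldsymbol z)=P_0(\bar{\boldsymbol z})=|\kappa|$, so $|\boldsymbol z|=k/2$. For $k=2$, the two coordinates would be equal. For $k\ge4$, vectors of weight $k/2+2$ would have negative mass.

Suppose instead that $P(\boldsymbol z)=0<P(\bar{\boldsymbol z})$. Moving a small mass $t$ from $\bar{\boldsymbol z}$ to $\boldsymbol z$ raises the entropy by $t\ln(1/t)-O(t)$. This contradicts (9), whose right-hand side is $O(t)$.

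We may therefore take $P'=P+tv$ for small $t$ of either sign, where $v$ is any function with $v(\bar{\boldsymbol z})=-v(\boldsymbol z)$. Put $\beta_j(v)=\sum_{\boldsymbol z}v(\boldsymbol z)\boldsymbol z[j]$. If $\beta_j(v)=0$ for all $j\ne i$, differentiating (9) at $t=0$ gives
$$
-\sum_{\boldsymbol z}v(\boldsymbol z)\ln P(\boldsymbol z)=h'(D)\beta_i(v)=-\sum_{\boldsymbol z}v(\boldsymbol z)\ln P_0(\boldsymbol z).
$$
As $i$ varies, these $v$ span all functions that are odd under complementation. Indeed, they include the kernel of $v\mapsto(\beta_j(v))_j$ and the functions $2\boldsymbol z[i]-1$, whose images span $\mathbb R^k$.

It follows that $P/P_0$ is invariant under complementation. Evaluating it at $\boldsymbol 0$ and $\boldsymbol 1$ gives
$$
\frac{\kappa}{(1-D)^k}=\frac{\kappa(-1)^k}{D^k},
$$
which is impossible because $D<1/2$. This proves the claim.

Every persistent law thus consists of independent classes of identical coordinates. Hence $P(\boldsymbol 0)\ge(1-D)^k$, which contradicts (7). ∎
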